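# Block Broyden's Methods with Optimal Dimension-Free Superlinear Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much block updates can accelerate Broyden's method for $d$ nonlinear equations when $d$ is large. The known rate $(1-k/d)^{t(t-1)/4}$ for block size $k$ takes effect only after about $d/k$ iterations, which is enough time to form the whole Jacobian. We propose a block good Broyden's method that makes at most $k$ parallel evaluations per iteration and converges locally at the rate $\big((1+o(1))\,\sigma/\sqrt{kt}\big)^t$. Here $\sigma$ measures the initial error, and the $o(1)$ term is independent of $d$. The method needs weaker initial conditions than the existing block method, and its error eventually decays doubly exponentially. We also show that, in high dimension, no randomized method improves on the base $\sigma/\sqrt{kt}$ by more than an absolute constant factor. Deterministic methods cannot improve on the base $\sigma/\sqrt t$ for any block size.

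## 1 Introduction

We study the local solution of the system
$$F(x)=0,\tag{1}$$
where $F:\mathbb R^d\to\mathbb R^d$ is differentiable with Jacobian $J(x)$. A Newton step needs the full Jacobian and $\mathcal O(d^3)$ operations. Broyden's methods [1] replace the Jacobian by an estimator $B_t$ that receives low-rank corrections, and they still converge superlinearly [2].

Explicit rates for these methods are recent. Lin et al. [10] proved the dimension-free rate $\mathcal O(t^{-t/2})$ for the classical schemes. Ye et al. [19] obtained $(1-1/d)^{t(t-1)/4}$ with greedy or random directions. Liu, Chen, Luo and Lui [11] improved this to $(1-k/d)^{t(t-1)/4}$ by applying the block update of [7] to $k$ random columns per iteration. Later, Liu and Luo [12] proved rates of the form $\exp(-\Omega(t^2/d))$ for quasi-Gauss–Newton methods, which need no accurate initial estimator.

For fixed $d$ and $t\to\infty$, faster rates are known. The classical method is $2d$-step quadratically convergent [5], and an adjoint Broyden method has R-order at least the positive root of $\tau^{d+1}=\tau^d+1$ [8]. Kumada et al. [9] give an explicit doubly exponential rate for a BFGS method in convex minimization.

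Apart from the $t^{-t/2}$ rate, these results give superlinear decay only after $\Omega(d)$ directions have been evaluated. The $t^{-t/2}$ rate, in turn, does not involve a block size. This leaves open whether blocks help when $kt\ll d$, the regime in which avoiding the Jacobian matters most. Our contributions are listed below and compared with earlier rates in Table 1.

- For a fixed nonsymmetric linear system, we show that block good Broyden's updates along randomly started Krylov directions gain a factor of about $\sqrt k$ per step.
- For problem (1), we give a method with rate $\big((1+o(1))\sigma/\sqrt{kt}\big)^t$. The assumptions of the main theorem of [11] imply ours with $\sigma<1/2$. Our error bound is never weaker than theirs, and it gains a factor $k^{-(1-o(1))t/2}$ over the dimension-free rate of [10].
- We prove lower bounds for all methods that make $k$ evaluations per iteration. In high dimension, our iteration count for accuracy $\epsilon$ is optimal up to a factor $1+o(1)$ and an additive $\mathcal O(\ln\ln(1/\epsilon))$. Randomization is necessary for the gain.

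**Table 1.** Local rates. The constant $\sigma$ is defined in (10), $m=\lfloor d/k\rfloor+1$, and $c>0$ is absolute. The lower bounds hold for $d\ge128kt$.

| Method | Evaluations per iteration | Convergence rate |
|---|---|---|
| Good/bad Broyden [10] | $1$ | $t^{-t/2}$ |
| Randomized good Broyden [19] | $2$ | $(1-1/d)^{t(t-1)/4}$ |
| Block good Broyden [11] | $k+1$ | $(1-k/d)^{t(t-1)/4}$ |
| **Algorithm 1** | $k$ | $\min\big\{\big((1+o(1))\sigma/\sqrt{kt}\big)^t,\ 2^{1-2^{\lfloor t/m\rfloor}}\big\}$ |
| **Lower bound, randomized** | $k$ | $\big(c\sigma/\sqrt{kt}\big)^{t+1}$ |
| **Lower bound, deterministic** | $k$ | $\big((1-o(1))\sigma/\sqrt t\big)^t$ |

**Paper Organization.** Section 2 fixes the setting. Section 3 analyzes the update for a linear system. Section 4 presents the method, its rate and the lower bounds. Section 5 discusses their scope, and Section 6 concludes. The proofs are in the appendix.

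## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A *Gaussian* matrix has independent $\mathcal N(0,1)$ entries. The matrix $\operatorname{orth}(X)$ is obtained from $X$ by Gram–Schmidt orthonormalization, discarding dependent columns. It may have no columns.

Our two assumptions are those of [11].

**Assumption 2.1.** Problem (1) has a unique solution $x_*$, and the smallest singular value $\mu$ of $J_*=J(x_*)$ is positive.

**Assumption 2.2.** For all $x$, we have $\|J(x)-J_*\|\le M\|x-x_*\|$.

Integrating along the segment from $x_*$ to $x$ gives
$$\|F(x)-J_*(x-x_*)\|\le\tfrac M2\|x-x_*\|^2.\tag{2}$$

**Definition 2.3** (Block good Broyden's update [7, 11]). For $U$ of full column rank, let
$$\text{Block-G-Broyden}(B,A,U)=B+(A-B)U(U^\top U)^{-1}U^\top.\tag{3}$$
If $U$ has no columns, the result is $B$.

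**Definition 2.4** ($k$-parallel method). A $k$-parallel method receives $x_0$ and $B_0$. In each iteration it requests at most $k$ vectors, each of the form $F(x)$, $J(x)u$ or $J(x)^\top u$. The requests are measurable functions of a random seed and the answers from *earlier* iterations. Its output $x_t$ is a measurable function of the seed and the answers from the first $t$ iterations.

The classical Broyden's method is $1$-parallel. The block good method of [11] is $(k+1)$-parallel.

## 3 The Block Broyden's Update for Solving Linear Systems

Fix nonsingular $A,B\in\mathbb R^{d\times d}$, a vector $f\ne0$ and $k\in[d]$. Put
$$z=A^{-1}f,\qquad E=A^{-1}(B-A),\qquad H=B^{-1}A=(I+E)^{-1}.$$
Draw a Gaussian $\Omega\in\mathbb R^{d\times(k-1)}$. Starting from $B^{(0)}=B$ and $P_0=0$, define for $j\ge1$
$$U_1=\operatorname{orth}(\Omega),\qquad U_{j+1}=\operatorname{orth}\big((I-P_j)B^{-1}[f,\ AU_j]\big),\tag{4}$$
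$$P_j=P_{j-1}+U_jU_j^\top,\qquad B^{(j)}=\text{Block-G-Broyden}(B^{(j-1)},A,U_j).\tag{5}$$
Since $B^{-1}f=Hz$, induction shows that $P_j$ is the orthogonal projector onto
$$\mathcal V_j=\operatorname{range}(\Omega)+\sum_{l=1}^{j-1}H^l\operatorname{range}[z,\Omega].\tag{6}$$
The block $U_1$ has at most $k-1$ columns. Every later block has at most $k$, because $B^{-1}f\in\mathcal V_2$.

We measure progress by
$$s_j=(B^{(j)})^{-1}f,\qquad \omega_j=\frac{\|(I-P_j)s_j\|}{\|s_j\|},\qquad \alpha_j=\frac{\|(I-P_j)z\|}{\|z\|}.$$
The number $\omega_j\le1$ is computable, and $\alpha_j$ is nonincreasing in $j$.

**Lemma 3.1.** *If $\|E\|\le1/3$, then every $B^{(j)}$ is nonsingular, and*
$$B^{(j)}-A=(B-A)(I-P_j),\qquad \|z-s_j\|\le\tfrac12\omega_j\|z\|,\qquad \omega_j\le2\alpha_j.\tag{7}$$

The next theorem is the source of the gain from blocks.

**Theorem 3.2.** *Let $\|E\|\le1/3$. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
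$$\alpha_{n+2}\le\frac{3\|E\|_F}{\delta}\left(\frac{\|EP_{n+2}\|_F^2}{kn}\right)^{n/2}.\tag{8}$$
*Moreover, $\alpha_m=0$ almost surely for $m=\lfloor d/k\rfloor+1$.*

The proof has two steps. A volume estimate shows that *some* combination of $k$ starting vectors is approximated at the rate (8). We then show that this combination can be chosen independently of $\Omega^\top z$, so it is unlikely to give $z$ a small coefficient.

*Remark 3.3.* Chen et al. [3] augment the right-hand side with Gaussian vectors in block conjugate gradients. Their analysis compares with Nyström preconditioning and concerns positive definite matrices. Our volume estimate, Lemma A.1, is a block counterpart of Moret's singular value bound for GMRES [14].

## 4 The Krylov Block Broyden's Method

### 4.1 Algorithm

Algorithm 1 runs the scheme (4)–(5) on the Newton system at an anchor point $y$. It moves the anchor once the step almost lies in the span of the current directions. The estimator is kept when the anchor moves.

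---

**Algorithm 1** Krylov Block Good Broyden's Method

**Input:** $B_0$, $x_0$ and $k\in[d]$. Set $\eta=1/2$ and *restart* = true.

**For** $t=0,1,\dots$

1. If *restart*, set $y=x_t$, $\bar B=B_t$, $P=0$ and $U_t=\operatorname{orth}(\Omega)$, with a fresh Gaussian $\Omega\in\mathbb R^{d\times(k-1)}$. Otherwise set $U_t=\operatorname{orth}\big((I-P)\bar B^{-1}[F(y),\,J(y)U_{t-1}]\big)$.
2. Set $B_{t+1}=\text{Block-G-Broyden}(B_t,J(y),U_t)$ and $P\leftarrow P+U_tU_t^\top$.
3. Set $s=B_{t+1}^{-1}F(y)$ and $x_{t+1}=y-s$.
4. If $\|(I-P)s\|\le\eta\|s\|$, set *restart* = true and $\eta\leftarrow\eta^2$. Otherwise set *restart* = false.

---

Orthogonalized update directions and an angle test for restarting go back to Gay and Schnabel [6]. The tolerance $\eta$ acts as the forcing term of an inexact Newton method [4]. Using the estimator as the next preconditioner is in the spirit of secant preconditioners [13].

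*Remark 4.1.* A restart iteration requests $F(y)$ and at most $k-1$ Jacobian-vector products. Any other iteration requests at most $k$ products. Thus Algorithm 1 is $k$-parallel, and it uses no transposed products or problem constants. Given $B_0^{-1}$, the Woodbury formula keeps the arithmetic cost at $\mathcal O(d^2k)$ per iteration, as in [11].

### 4.2 Convergence Analysis

Let $r_t=\|x_t-x_*\|$ and $\sigma_0=\|J_*^{-1}(B_0-J_*)\|_F$. We impose the initial condition
$$\frac{Mr_0}{\mu}\le\frac1{24},\qquad \|J_*^{-1}(B_0-J_*)\|\le\frac14,\tag{9}$$
and let $\sigma>0$ be any number with
$$\sigma\ge\sigma_0+\frac{5\sqrt d\,Mr_0}{\mu}.\tag{10}$$

The iterations from one restart up to the next form an *epoch*. Epoch $i=0,1,\dots$ has anchor $y_i$, initial estimator $\bar B_i$, tolerance $\eta_i=2^{-2^i}$ and final projector $\Pi_i$. It is an initial segment of (4)–(5) with $(A,B,f)=(J(y_i),\bar B_i,F(y_i))$. We write $P_{i,j}$, $\omega_{i,j}$, $\alpha_{i,j}$ for the quantities of that scheme, and
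$$R_i=\|y_i-x_*\|,\qquad E_i=J(y_i)^{-1}(\bar B_i-J(y_i)).$$
If $F(y_i)=0$, all later iterates equal $x_*$, so we only consider epochs with $F(y_i)\ne0$.

**Lemma 4.2.** *Under Assumptions 2.1 and 2.2 and condition (9), Algorithm 1 is well defined. Every epoch satisfies $R_i\le2^{1-2^i}r_0$ and $\|E_i\|\le1/3$, and the $j$-th iterate $x$ that it produces satisfies*
$$\|x-x_*\|\le\tfrac23\max\{\omega_{i,j},\eta_i\}\,R_i.\tag{11}$$

In particular, by Lemma 3.1 and Theorem 3.2, every epoch almost surely ends within $m$ iterations.

The quantity $\|EP_{n+2}\|_F^2$ in (8) is exactly the part of the squared estimator error that the updates remove. As a result, all epochs share one budget.

**Lemma 4.3.** *In the setting of Lemma 4.2, almost surely*
$$\|E_i\|_F\le\sigma\quad\text{for all }i,\qquad\text{and}\qquad\sum_i\|E_i\Pi_i\|_F^2\le\sigma^2.\tag{12}$$

We can now state the main result.

**Theorem 4.4.** *Suppose that Assumptions 2.1 and 2.2 and conditions (9)–(10) hold. Let $k\in[d]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
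$$\frac{r_t}{r_0}\le\max\left\{2^{1-2^p},\ \frac{\big(72\max\{1,\sigma\}\,t^2\big)^p}{\delta^2}\left(\frac{\sigma}{\sqrt{kt}}\right)^{t-3p}\right\}\tag{13}$$
*for all integers $t>\sigma^2/k$ and $p\ge1$. Moreover, with $m=\lfloor d/k\rfloor+1$, almost surely*
$$r_t\le2^{1-2^{\lfloor t/m\rfloor}}r_0\qquad\text{for all }t\ge0.\tag{14}$$

Choosing $p$ so that $2^{1-2^p}\le(\sigma/\sqrt{kt})^t$ gives the following form.

**Corollary 4.5.** *Assume also that $\sigma\le1/2$, and let $p_t=\big\lceil\log_2\big(1+t\log_2(\sqrt{kt}/\sigma)\big)\big\rceil$. With probability at least $1-\delta$,*
$$r_t\le\frac{(72t^2)^{p_t}}{\delta^2}\left(\frac{\sigma}{\sqrt{kt}}\right)^{t-3p_t}r_0\qquad\text{for all }t\ge1.\tag{15}$$
*For fixed $k,\sigma,\delta$, the right side is $\big((1+o(1))\sigma/\sqrt{kt}\big)^tr_0$ as $t\to\infty$, uniformly in $d$.*

**Comparison with [11].** Theorem 4.4 of [11] assumes that every $B_t$ is nonsingular. For every value of its parameter $q$, its initial condition implies
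$$\sqrt d\,Mr_0/\mu\le1/24\qquad\text{and}\qquad\sigma_0\le1/4.$$
Hence (9) holds, and we may take $\sigma=11/24$. Condition (9) alone suffices for (14). It allows a radius larger by a factor of at least $\sqrt d$, and it replaces the Frobenius norm by the spectral norm.

The error bound derived in [11, Corollary 4.5] is
$$\frac{r_t}{r_0}\le\left(\frac{8\mathrm ed^2}{k^2\delta}\right)^t\left(1-\frac k{d+k}\right)^{t(t-1)/4}.\tag{16}$$
Its right side exceeds $1$ for $1\le t\le12d/k$. Our bound (14) is at least as strong as (16) for every $t$ (Appendix C.4), and (15) removes the waiting time of order $d/k$.

This waiting time belongs to the algorithm of [11] and cannot be removed by a better analysis. Take $F(x)=x$, $x_0=e_1$ and $B_0=I+\sigma e_1e_1^\top$. Until coordinate $1$ is sampled, that algorithm has $r_t=(\sigma/(1+\sigma))^t$. With probability at least $1/2$, this linear rate persists for all $t\le d/(2k)$.

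### 4.3 Lower Bounds

The rate of Corollary 4.5 cannot be substantially improved, even for affine maps.

**Theorem 4.6.** *Let $0<\sigma\le1/4$, $k\ge1$, $t\ge0$ and $N=\max\{64,(k+1)(t+1)\}$. Let $d\ge2N$, $x_0=0$ and $B_0=I$.*

*(a) For every $k$-parallel method, there is an invertible affine map $F$ with $\sigma_0\le\sigma$ and $r_0>0$ such that, with probability at least $0.9$,*
$$r_t\ge\frac12\left(\frac{\sigma}{6\sqrt N}\right)^{t+1}r_0.\tag{17}$$

*(b) For every deterministic $k$-parallel method, there is such a map with*
$$r_t\ge\frac12\left(\frac{\sigma}{1+\sqrt{t+1}}\right)^{t+1}r_0.\tag{18}$$

These instances have $M=0$, so they satisfy all hypotheses of Theorem 4.4. The two theorems together determine the iteration complexity.

**Corollary 4.7.** *Fix $\delta\in(0,1/2]$, let $0<\sigma\le1/4$, and put*
$$T_\epsilon=\frac{2\ln(1/\epsilon)}{\ln\big(k\ln(1/\epsilon)/\sigma^2\big)}.$$
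*Consider the task of ensuring $r_t\le\epsilon r_0$ with probability at least $1-\delta$ on every problem that satisfies the hypotheses of Theorem 4.4.*

- *Algorithm 1 achieves this with $t=(1+o(1))T_\epsilon+\mathcal O(\ln\ln(1/\epsilon))$.*
- *If $d\ge\max\{128,4kT_\epsilon\}$, every $k$-parallel method needs $t\ge(1-o(1))T_\epsilon-1$.*

*The error terms refer to $\epsilon\to0$ and are uniform in $k$, $d$ and $\sigma$.*

## 5 Discussion

The bounds separate the roles of blocks and of randomness when $kt\ll d$.

- **Blocks alone do not improve the base.** For $k=1$, Algorithm 1 is deterministic and has base $(1+o(1))\sigma/\sqrt t$. By (18), this is optimal among deterministic methods of any fixed block size. Already with $k=2$, Algorithm 1 has a smaller worst-case base than all of them.
- **Random blocks give a logarithmic speedup.** Passing from block size $1$ to $k$ divides $T_\epsilon$ by $1+\ln k/\ln(\ln(1/\epsilon)/\sigma^2)$. Blocks therefore pay off when the $k$ evaluations run in parallel. They do not reduce the worst-case total number of evaluations.

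Several limits should be noted. We bound $r_t$ itself, and we do not bound the one-step ratios or the convergence of $B_t$ to $J_*$, as [11] does. Our directions are dense, whereas [11] uses columns of the Jacobian. The $3p_t$ lost iterations and the prefactor make (15) uninformative for very small $t$. We do not claim that the order $2^{1/m}$ in (14) is optimal, and for $k=1$ and large $d$ it is below the order in [8]. The analysis assumes exact arithmetic, and we report no experiments.

## 6 Conclusion

Randomly started Krylov directions give the block good Broyden's update the dimension-free rate $\big((1+o(1))\sigma/\sqrt{kt}\big)^t$. In high dimension, this base is optimal up to an absolute constant among all $k$-parallel methods. It remains open to find the exact constant for $k\ge2$, and to decide whether the same rate is attainable when the Jacobian is probed only at the current iterate.

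## A Useful Lemmas

**Lemma A.1.** *Let $H\in\mathbb R^{d\times d}$ be nonsingular, $E=H^{-1}-I$, $Y\in\mathbb R^{d\times k}$ and $n\ge1$. Let $Q$ be the orthogonal projector onto the range of $K=[HY,\dots,H^nY]$. Then*
$$\min_{\|c\|=1}\|(I-Q)Yc\|\le\frac{\|Y\|_F}{\sqrt k}\left(\frac{\|EQ\|_F^2}{kn}\right)^{n/2}.$$
*The minimum is zero if $k(n+1)>d$.*

*Proof.* Suppose first that $[Y,K]$ has dependent columns, as it must when $k(n+1)>d$. Take a nontrivial relation $\sum_{l=0}^nH^lYc_l=0$, and let $l$ be the least index with $c_l\ne0$. Multiplying by $H^{-l}$ shows that $Yc_l\in\operatorname{range}(K)$. So the minimum is zero.

Now suppose that the columns are independent. For a matrix $X$ with $b$ columns, let $\operatorname{vol}(X)=\det(X^\top X)^{1/2}$. The AM–GM inequality gives $\operatorname{vol}(X)\le(\|X\|_F^2/b)^{b/2}$.

We have $EK=[Y-HY,\dots,H^{n-1}Y-H^nY]$. Thus $[Y,EK]$ equals $[Y,K]$ times a block triangular matrix with diagonal blocks $\pm I$. It follows that
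$$\operatorname{vol}((I-Q)Y)\operatorname{vol}(K)=\operatorname{vol}[Y,K]=\operatorname{vol}[Y,EK]\le\operatorname{vol}(Y)\operatorname{vol}(EK).$$
Let $V=\operatorname{orth}(K)$, which has $kn$ columns. Then $\operatorname{vol}(EK)=\operatorname{vol}(EV)\operatorname{vol}(K)$ and $\|EV\|_F=\|EQ\|_F$. Dividing by $\operatorname{vol}(K)$ gives
$$\operatorname{vol}((I-Q)Y)\le\left(\frac{\|Y\|_F^2}{k}\right)^{k/2}\left(\frac{\|EQ\|_F^2}{kn}\right)^{kn/2}.$$
The smallest singular value of $(I-Q)Y$ is at most the $k$-th root of its volume. ∎

**Lemma A.2.** *Let $(c_0,c')\in\mathbb R\times\mathbb R^{k-1}$ be a unit vector and let $g\in\mathbb R^{k-1}$ be Gaussian. Then $\mathbb P(|c_0-g^\top c'|\le u)\le2u$ for all $u\ge0$.*

*Proof.* We may assume $u\le1/2$. The variable has law $\mathcal N(c_0,\tau^2)$ with $c_0^2+\tau^2=1$. If $\tau=0$, the probability is zero. If $\tau\ge2/5$, the density is at most $1/(\tau\sqrt{2\pi})<1$.

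If $0<\tau<2/5$, then $|c_0|>9/10$. The density on $[-1/2,1/2]$ is then at most $(\tau\sqrt{2\pi})^{-1}\exp(-2/(25\tau^2))$. This expression increases on $(0,2/5]$, so it is less than $1$. ∎

**Lemma A.3** (Standard Gaussian bounds). *For a Gaussian $G\in\mathbb R^{n\times n}$, each of the events $\|G\|>3\sqrt n$ and $\|G\|_F>n+\sqrt n$ has probability at most $\mathrm e^{-n/2}$. Also, $\mathbb P(\chi^2_N\le N/2)\le(\sqrt{\mathrm e}/2)^{N/2}$.*

The first two bounds follow from Gaussian concentration for $1$-Lipschitz functions, with $\mathbb E\|G\|\le2\sqrt n$ and $\mathbb E\|G\|_F\le n$; see [18]. The third is Markov's inequality applied to $\exp(-\chi_N^2/2)$, whose mean is $2^{-N/2}$.

## B The Proofs for Section 3

### B.1 Proof of Lemma 3.1

The $j$-th update multiplies $B^{(j-1)}-A$ on the right by $I-U_jU_j^\top$. The blocks are mutually orthogonal, which gives the identity in (7). Hence $A^{-1}B^{(j)}=I+E(I-P_j)$ is nonsingular, and
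$$z-s_j=E(I-P_j)s_j.$$
So $\|z-s_j\|\le\frac13\omega_j\|s_j\|$ and $\frac34\|z\|\le\|s_j\|\le\frac32\|z\|$. This proves the first inequality in (7). For the second,
$$\alpha_j\|z\|\ge\omega_j\|s_j\|-\|z-s_j\|\ge\tfrac23\omega_j\|s_j\|\ge\tfrac12\omega_j\|z\|.\qquad∎$$

### B.2 Proof of Theorem 3.2

Rescale $f$ so that $\|z\|=1$. Define
$$g=\Omega^\top z,\qquad W=[z,\ \Omega-zg^\top],\qquad \mathcal L_j=\operatorname{range}[HW,\dots,H^{j-1}W].$$
The vector $g$ is Gaussian and independent of $W$. Since $W$ and $[z,\Omega]$ have the same range, (6) reads $\mathcal V_j=\operatorname{range}(\Omega)+\mathcal L_j$. For $c=(c_0,c')\in\mathbb R^k$ we have $Wc=(c_0-g^\top c')z+\Omega c'$. Therefore
$$|c_0-g^\top c'|\,\alpha_j=\operatorname{dist}(Wc,\mathcal V_j)\le\operatorname{dist}(Wc,\mathcal L_j).\tag{19}$$

Apply Lemma A.1 to $Y=(I-H)W$. The range of $Q$ lies in $\mathcal L_{n+2}\subseteq\mathcal V_{n+2}$, so $\|EQ\|_F\le\|EP_{n+2}\|_F$. Also, $Wc-Yc=HWc\in\mathcal L_{n+2}$. Hence there is a unit vector $c$, **depending only on $W$**, for which (19) gives
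$$|c_0-g^\top c'|\,\alpha_{n+2}\le\frac{\|Y\|_F}{\sqrt k}\,\Theta,\qquad\text{where }\ \Theta=\left(\frac{\|EP_{n+2}\|_F^2}{kn}\right)^{n/2}.$$

For $\lambda>0$, the event $\alpha_{n+2}>\lambda\Theta$ therefore implies $|c_0-g^\top c'|\le\|Y\|_F/(\lambda\sqrt k)$. Conditioning on $W$ and using Lemma A.2, we get
$$\mathbb P(\alpha_{n+2}>\lambda\Theta)\le\frac{2\,\mathbb E\|Y\|_F}{\lambda\sqrt k}.$$
Now $\mathbb E[WW^\top]=zz^\top+(k-1)(I-zz^\top)\preceq kI$. Moreover, $I-H=HE$ and $\|H\|\le3/2$. Thus $\mathbb E\|Y\|_F\le\frac32\sqrt k\,\|E\|_F$. Taking $\lambda=3\|E\|_F/\delta$ proves (8) when $E\ne0$. If $E=0$, then $z\in\mathcal V_2$ and (8) is trivial.

For the last claim, apply Lemma A.1 with $Y=W$ and $n=m-1$. Since $km>d$, some unit vector $c$ depending only on $W$ has $Wc\in\mathcal L_m$. By Lemma A.2, $c_0-g^\top c'\ne0$ almost surely. So (19) gives $\alpha_m=0$. ∎

## C The Proofs for Section 4.2

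Throughout this section, let
$$\rho_i=\frac{MR_i}{\mu},\qquad \Delta_i=J_*^{-1}(J(y_i)-J_*),\qquad C_i=J_*^{-1}(\bar B_i-J_*).$$
Assumption 2.2 gives $\|\Delta_i\|\le\rho_i$ and $\|\Delta_i\|_F\le\sqrt d\,\rho_i$. When $\rho_i<1$, the matrix $J(y_i)$ is nonsingular. The definitions and the identity in (7) then give
$$E_i=(I+\Delta_i)^{-1}(C_i-\Delta_i),\qquad C_{i+1}=C_i(I-\Pi_i)+\Delta_i\Pi_i.\tag{20}$$

### C.1 Proof of Lemma 4.2

We use induction on $i$. Assume that $R_l\le2^{1-2^l}r_0=2\eta_lr_0$ for all $l\le i$, which is true for $i=0$. Then $\rho_l\le2^{-l}\rho_0$ and $\rho_l\le\eta_l/12$ for these $l$.

*The estimator.* By (20),
$$C_{l+1}C_{l+1}^\top=C_l(I-\Pi_l)C_l^\top+\Delta_l\Pi_l\Delta_l^\top,$$
so $\|C_{l+1}\|^2\le\|C_l\|^2+\rho_l^2$ for $l<i$. Hence $\|C_i\|^2\le\frac1{16}+\frac43\cdot\frac1{24^2}<0.26^2$, and
$$\|E_i\|\le\tfrac{24}{23}\big(0.26+\tfrac1{24}\big)<\tfrac13.$$
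By Lemma 3.1, all estimators of epoch $i$ are nonsingular.

*The iterates.* Let $v=y_i-x_*$ and $z=J(y_i)^{-1}F(y_i)$. Then
$$v-z=(I+\Delta_i)^{-1}\big(\Delta_iv+J_*^{-1}(J_*v-F(y_i))\big).$$
By (2),
$$\|v-z\|\le\tfrac{24}{23}\cdot\tfrac32\rho_iR_i\le\tfrac3{23}\eta_iR_i,\qquad\text{and so}\qquad\|z\|\le\tfrac{49}{46}R_i.$$
The $j$-th iterate of the epoch is $x=y_i-s_j$. Lemma 3.1 gives
$$\|x-x_*\|\le\|v-z\|+\|z-s_j\|\le\big(\tfrac{12}{92}\eta_i+\tfrac{49}{92}\omega_{i,j}\big)R_i.$$
This proves (11), because $61/92<2/3$.

At the last iteration of the epoch we have $\omega_{i,j}\le\eta_i$. Hence $R_{i+1}\le\eta_iR_i\le2\eta_i^2r_0=2\eta_{i+1}r_0$, which completes the induction. ∎

### C.2 Proof of Lemma 4.3

Let $D_i=C_i-\Delta_i$, and define $S_i\ge0$ by
$$S_i^2=\|D_i\|_F^2+\sum_{l<i}\|D_l\Pi_l\|_F^2=\|D_i(I-\Pi_i)\|_F^2+\sum_{l\le i}\|D_l\Pi_l\|_F^2.$$
By (20), $D_{i+1}=D_i(I-\Pi_i)+\Delta_i-\Delta_{i+1}$. The triangle inequality for tuples of matrices gives $S_{i+1}\le S_i+\sqrt d(\rho_i+\rho_{i+1})$. Since $S_0\le\sigma_0+\sqrt d\rho_0$ and $\rho_l\le2^{-l}\rho_0$, we obtain
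$$S_i\le\sigma_0+2\sqrt d\sum_l\rho_l\le\sigma_0+4\sqrt d\,\rho_0.$$

By (20), both $\|E_i\|_F$ and $\big(\sum_{l\le i}\|E_l\Pi_l\|_F^2\big)^{1/2}$ are at most $S_i/(1-\rho_0)$. Condition (9) gives $\sigma_0\le\sqrt d/4$. Therefore
$$\frac{S_i}{1-\rho_0}\le\sigma_0+\frac{\rho_0\sigma_0+4\sqrt d\rho_0}{1-\rho_0}\le\sigma_0+\frac{24}{23}\cdot\frac{17}4\sqrt d\,\rho_0\le\sigma.\qquad∎$$

### C.3 Proof of Theorem 4.4

By Lemma 4.2, the anchor and all iterates of epoch $i$ have error at most $2^{1-2^i}r_0$. Almost surely, at least $\lfloor t/m\rfloor$ epochs are complete after $t$ iterations. This proves (14).

*Step 1: a single good event.* Let $\Omega_i$ be the Gaussian matrix of epoch $i$. For the analysis, continue the scheme (4)–(5) of each epoch for all $j$, regardless of when the algorithm restarts. Let $\xi_i\in[1,\infty]$ be the infimum of all $\xi\ge1$ such that
$$\alpha_{i,n+2}\le3\sigma\,n(n+1)\,\xi\left(\frac{\|E_iP_{i,n+2}\|_F^2}{kn}\right)^{n/2}\qquad\text{for all }n\ge1.\tag{21}$$
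If $F(y_i)=0$, set $\xi_i=1$.

The pair $(y_i,\bar B_i)$ is determined by $\Omega_0,\dots,\Omega_{i-1}$. Condition on these matrices. For $u\ge1$, apply Theorem 3.2 with failure probability $1/(un(n+1))$, use $\|E_i\|_F\le\sigma$, and sum over $n$. This shows that $\xi_i>u$ has conditional probability at most $1/u$. The conditional mean of $\sqrt{\xi_i}$ is therefore at most $1+\int_1^\infty v^{-2}\,dv=2$.

Thus $\prod_{i<p}(\sqrt{\xi_i}/2)$ is a nonnegative supermartingale in $p$ with initial value $1$. By the maximal inequality, with probability at least $1-\delta$,
$$\prod_{i<p}\xi_i\le\frac{4^p}{\delta^2}\qquad\text{for all }p\ge1.\tag{22}$$
We work on this event and fix $t$ and $p$.

*Step 2: one epoch.* Suppose that $x_t$ is produced in epoch $h$. If $h\ge p$, then $r_t\le2^{1-2^p}r_0$ and we are done. So assume $h<p$.

For $i\le h$, let $\ell_i$ be the number of the first $t$ iterations that belong to epoch $i$, and let $n_i=\max\{\ell_i-3,0\}$. Let $\theta_i$ be the error of the $\ell_i$-th iterate of epoch $i$ divided by $R_i$. Then $r_t/r_0=\prod_{i\le h}\theta_i$, and each $\theta_i\le1$.

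If $n_i\ge1$, iteration $\ell_i-1=n_i+2$ of the epoch did not trigger a restart. By Lemma 3.1,
$$\eta_i<\omega_{i,n_i+2}\le2\alpha_{i,n_i+2},\qquad \omega_{i,\ell_i}\le2\alpha_{i,\ell_i}\le2\alpha_{i,n_i+2}.$$
Combining (11) and (21) with $P_{i,n_i+2}\preceq\Pi_i$ gives
$$\theta_i\le\tfrac43\alpha_{i,n_i+2}\le4\sigma t^2\xi_i\left(\frac{\|E_i\Pi_i\|_F^2}{kn_i}\right)^{n_i/2}.\tag{23}$$

*Step 3: all epochs.* Let $n=\sum_{i\le h}n_i$, so that $t-3p\le n\le t$. If $n=0$, the second term in (13) is at least $1$ and there is nothing to prove. Otherwise, the weighted AM–GM inequality and Lemma 4.3 give
$$\prod_{i:\,n_i\ge1}\left(\frac{\|E_i\Pi_i\|_F^2}{kn_i}\right)^{n_i/2}\le\left(\frac{\sigma^2}{kn}\right)^{n/2}=\left(\frac tn\right)^{n/2}\left(\frac{\sigma}{\sqrt{kt}}\right)^n\le\mathrm e^{3p/2}\left(\frac{\sigma}{\sqrt{kt}}\right)^{t-3p}.$$
The last step uses $(t/n)^n\le\mathrm e^{t-n}$ and $\sigma^2<kt$. Multiplying the bounds (23) over at most $p$ epochs, and using (22) and $16\mathrm e^{3/2}<72$, proves (13). ∎

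### C.4 Comparison of (14) and (16)

Let $D=d/k\ge1$ and $v=t/(2D)-6$. Since $\ln(8\mathrm e)>3$, the logarithm of the right side of (16) is at least
$$t(3+2\ln D)-\frac{t^2}{4D}=-D(v+6)(v-4\ln D).$$
If $v\le4\ln D$, this is nonnegative, while the factor in (14) is at most $1$.

Otherwise $v>0$ and $D<\mathrm e^{v/4}$. Since $m\le2D$, we have $\lfloor t/m\rfloor\ge v+5$. Hence
$$\big(2^{\lfloor t/m\rfloor}-1\big)\ln2\ge21\cdot2^v\ge21\,\mathrm e^{v/4}\mathrm e^{0.44v}\ge Dv(v+6).$$
In both cases, the factor in (14) is at most the right side of (16). ∎

## D The Proofs for Section 4.3

### D.1 Proof of Theorem 4.6(a)

We use the fact that the unexplored block of a Gaussian matrix stays Gaussian under adaptive queries. This is a standard tool for query lower bounds; see, for example, [16]. Lower bounds on the total number of products needed for linear systems are given in [17].

*The instance.* Let $G\in\mathbb R^{2N\times2N}$ be Gaussian, let $\gamma=\sigma/(3N)$, and set
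$$F(x)=(I-\gamma G)x-e_1.$$
If $d>2N$, extend $F$ by the identity on the remaining coordinates. They carry no information about $G$, and discarding them can only reduce the error. So we work in $\mathbb R^{2N}$.

Put $\beta=\sigma\sqrt{2/N}<1/20$. By Lemma A.3, except with probability $2\mathrm e^{-N}$,
$$\|\gamma G\|\le\beta\qquad\text{and}\qquad\|\gamma G\|_F\le\tfrac34\sigma.\tag{24}$$
On this event $F$ is invertible, and
$$\sigma_0=\|(I-\gamma G)^{-1}\gamma G\|_F\le\sigma,\qquad 0<r_0\le\frac1{1-\beta}.$$

*The revealed subspaces.* Each request can be answered from $Gu$ and $G^\top u$ for a single vector $u$, which we call its query vector. Treat the output $x_t$ as the query vector of iteration $t+1$.

Set $P_0=0$. Given $P_j$, define
$$\hat x_j=(I-\gamma GP_j)^{-1}e_1,\qquad w_j=(I-P_j)\hat x_j,$$
with $\hat x_j=0$ if the inverse does not exist. Let $P_{j+1}$ be the orthogonal projector onto the span of $\operatorname{range}(P_j)$, the vector $\hat x_j$, and the query vectors of iteration $j+1$. Then $\operatorname{rank}P_{t+1}\le(k+1)(t+1)\le N$.

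Let $\mathcal F_j$ be generated by the seed and by $GP_l$ and $P_lG$ for $l\le j$. The objects $\hat x_j$, $w_j$ and $P_{j+1}$ are $\mathcal F_j$-measurable.

Given $\mathcal F_j$, the compression of $G$ to $\ker P_j$ is Gaussian in any $\mathcal F_j$-measurable orthonormal basis. This follows by induction on $j$. In a basis adapted to $P_{j+1}$, passing to $\mathcal F_{j+1}$ reveals a fixed set of rows and columns of this compression, and the remaining entries are independent of them.

Now $w_j\in\ker P_j$, and $\ker P_{j+1}\subseteq\ker P_j$ has dimension at least $N$. So, given $\mathcal F_j$, the variable $\|(I-P_{j+1})Gw_j\|^2$ is $\|w_j\|^2$ times a chi-square variable with at least $N$ degrees of freedom. By Lemma A.3 and $t+1\le N/2$,
$$\|(I-P_{j+1})Gw_j\|\ge\sqrt{N/2}\,\|w_j\|\qquad\text{for }j=0,\dots,t,\tag{25}$$
except with probability at most $\frac N2(\sqrt{\mathrm e}/2)^{N/2}<0.07$.

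*The recursion.* Assume (24) and (25), and let $h=\hat x_{j+1}-\hat x_j$. We have $\hat x_l=e_1+\gamma GP_l\hat x_l$ for all $l$, and $P_{j+1}\hat x_j=\hat x_j$. Subtracting gives
$$h=\gamma Gw_j+\gamma GP_{j+1}h,\qquad w_{j+1}=(I-P_{j+1})h.$$
The first identity gives $\|h\|\le\beta\|w_j\|/(1-\beta)$. Therefore
$$\|w_{j+1}\|\ge\left(\gamma\sqrt{N/2}-\frac{\beta^2}{1-\beta}\right)\|w_j\|=\frac{\sigma}{\sqrt N}\left(\frac1{3\sqrt2}-\frac{2\sigma}{(1-\beta)\sqrt N}\right)\|w_j\|\ge\frac{\sigma}{6\sqrt N}\|w_j\|,$$
where we used $\sigma\le1/4$ and $N\ge64$. Since $w_0=e_1$, we get $\|w_{t+1}\|\ge(\sigma/(6\sqrt N))^{t+1}$.

*The error.* A direct computation gives $(I-\gamma G)(x_*-\hat x_{t+1})=\gamma Gw_{t+1}$. Since $x_t\in\operatorname{range}(P_{t+1})$,
$$r_t\ge\|(I-P_{t+1})x_*\|\ge\Big(1-\frac\beta{1-\beta}\Big)\|w_{t+1}\|\ge(1-2\beta)\|w_{t+1}\|\,r_0.$$
This implies (17).

Thus (24) and (17) hold together with probability greater than $0.9$ over $G$ and the seed. By Fubini's theorem, for some fixed $G$ satisfying (24), the bound (17) holds with probability at least $0.9$ over the seed. ∎

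### D.2 Proof of Theorem 4.6(b)

We use a resisting oracle, as in [15]. Let $\gamma=\sigma/(1+\sqrt{t+1})$ and $v_0=e_1$. Again treat $x_t$ as the query vector of iteration $t+1$.

After receiving the query vectors of iteration $i\in\{1,\dots,t+1\}$, choose a unit vector $v_i$ orthogonal to $v_0,\dots,v_{i-1}$ and to all query vectors so far. This is possible because $d\ge kt+t+3$. Answer according to
$$F_i(x)=(I-\gamma Z_i)x-v_0,\qquad Z_i=\sum_{l=1}^iv_lv_{l-1}^\top.$$
A query vector $u$ of iteration $i$ is orthogonal to $v_l$ for all $l\ge i$. Hence $Z_{t+1}u=Z_iu$ and $Z_{t+1}^\top u=Z_i^\top u$. So all answers are consistent with $F=F_{t+1}$.

For this map, $\sigma_0\le\gamma\sqrt{t+1}/(1-\gamma)\le\sigma$ and $x_*=\sum_{l=0}^{t+1}\gamma^lv_l$, so $1\le r_0\le2$. Since $x_t\perp v_{t+1}$, we have $r_t\ge\gamma^{t+1}$, which proves (18). ∎

### D.3 Proof of Corollary 4.7

Let $L=\ln(1/\epsilon)$ and $\Lambda=\ln(kL/\sigma^2)\ge\ln L$. Then $T_\epsilon=2L/\Lambda\le L$ for small $\epsilon$.

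*Upper bound.* Fix $\theta\in(0,1)$. Take $p=\lceil\log_2\log_2(2/\epsilon)\rceil$ and $t=\lceil(1+\theta)T_\epsilon\rceil+3p$. The first term of (13) is at most $\epsilon$. Moreover,
$$\ln\big(\sqrt{kt}/\sigma\big)\ge\tfrac12\big(\Lambda-\ln(\Lambda/2)\big)=(1-o(1))\Lambda/2.$$
The logarithm of the second term of (13) is therefore at most $\mathcal O(\ln^2L)-(1+\theta)(1-o(1))L$. This is below $-L$ once $\epsilon$ is smaller than a threshold depending only on $\theta$ and $\delta$. Since $\theta$ is arbitrary, the upper bound follows.

*Lower bound.* We may assume $t+1\le T_\epsilon$. The number $N$ in Theorem 4.6 then satisfies $2N\le d$ and $N\le64kL$. A method that succeeds with probability at least $1/2$ on the instance of Theorem 4.6(a) must have $\frac12(\sigma/(6\sqrt N))^{t+1}\le\epsilon$. Hence
$$(t+1)\big(\Lambda/2+\ln48\big)\ge L-\ln2,$$
which gives $t+1\ge(1-o(1))T_\epsilon$. ∎
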